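# Variance Reduced Variational Monte Carlo with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variational Monte Carlo (VMC) approximates quantum ground states by minimizing the energy of a parameterized wave function with stochastic gradients. Wave functions of interest, in particular fermionic ones, vanish on nodal sets, and there the usual gradient estimator has infinite variance. The best existing guarantee that covers this situation needs more than $\varepsilon^{-5}$ samples to reach an $\varepsilon$-stationary point. We view the VMC gradient as a non-linear function of a finite vector of expectations, and we track this vector with a recursion borrowed from multi-objective reinforcement learning. We obtain $O(\varepsilon^{-3})$ samples with no assumption on the nodes, and we prove a matching lower bound. If only the Born distributions of the ansatz can be sampled, the same rate holds up to logarithms for every sufficiently smooth ansatz, including analytic ones.

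## Introduction

VMC is the standard way to train neural wave functions, for spin systems (Carleo and Troyer 2017) as well as molecules (Pfau et al. 2020). It draws configurations from the Born density, proportional to $|\psi_\theta|^2$, and uses them to estimate the gradient of the energy. A basic question is how many samples this optimization requires.

Abrahamsen et al. (2024) proved that $O(\varepsilon^{-4})$ samples give a gradient of norm $\varepsilon$, provided the local energy and the score have bounded fourth moments. Li et al. (2023) treated Markov chain sampling, also under strong moment conditions.

Later, Grohs and Nobile (2026) showed that nodes invalidate these conditions. For generic Slater–Jastrow wave functions, the gradient estimator has no moment of order $3/2$. For their class of analytic ansätze, only orders below $5/4$ are guaranteed. Given a moment of order $q$, their clipped method uses $O(\varepsilon^{-2-q/(q-1)})$ samples, so the exponent exceeds $5$ and $7$ in these two cases. Several modified estimators reduce the effect of nodes (Attaccalite and Sorella 2008; Pathak and Wagner 2020; Sinibaldi et al. 2023; Wan, Wiersema, and Zhang 2026). To our knowledge, the optimal sample complexity was unknown, with or without nodes.

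We approach this question through an idea of Guidobene, Benedetti, and Arapovic (2025). To optimize a non-linear function of several returns, they track a finite vector of expectations along short steps, project it onto its range, and insert it into the gradient formula. They never represent the sampling distribution itself, as Zhang et al. (2021) do. This suits VMC, where that distribution is unnormalized and lives on an exponentially large space. However, their recursion uses importance weights, whose variance is infinite as soon as a node moves. We construct two replacements.

**Main results.**

- We propose the VR-VMC algorithm. It finds an $\varepsilon$-stationary point with $O(\varepsilon^{-3})$ samples, assuming only $L^2$ bounds involving two parameter derivatives (Theorem 1). Besides Born densities, it samples a density built from two consecutive wave functions.
- Using Born samples alone, it needs $O(\varepsilon^{-3-1/p})$ samples if the ansatz has $p$ derivatives in $L^2$ (Theorem 2). For analytic and Gevrey ansätze this becomes $\tilde O(\varepsilon^{-3})$.
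- We prove that $\Omega(\varepsilon^{-3})$ samples are necessary, even for a known Gevrey ansatz and arbitrary sampling distributions (Theorem 3).
- The upper bounds hold for any smooth function of $M$ observables. They depend on the numbers of parameters and configurations only through the smoothness constants.

## Problem Formulation

**Problem Setting**

Let $(\mathcal X,\mu)$ be a $\sigma$-finite measure space and $\langle\varphi,w\rangle=\int\bar\varphi w\,d\mu$. We write $|\cdot|$ for Euclidean and Frobenius norms. For vector-valued $w$, the inner product acts componentwise and $\|w\|^2=\int|w|^2d\mu$.

Let $\mathbf O=(O_1,\dots,O_M)$ be self-adjoint, possibly unbounded, operators on $L^2(\mu)$. Their common domain $\mathcal D$ carries the norm $\|\varphi\|_*^2=\|\varphi\|^2+\|\mathbf O\varphi\|^2$. An ansatz is a map $\theta\mapsto\psi_\theta\in\mathcal D\setminus\{0\}$, whose norm $\|\psi_\theta\|$ is unknown. Set

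$$\mathbf J(\theta)=\frac{\langle\psi_\theta,\mathbf O\psi_\theta\rangle}{\|\psi_\theta\|^2},\qquad u_\theta=(\mathbf O\psi_\theta,\ \nabla\psi_\theta,\ \mathbf O\nabla\psi_\theta),$$

where $\nabla$ always refers to $\theta\in\mathbb R^d$, except in $\nabla f$ below. We use three operations.

- An *evaluation* at $(\theta,x)$ returns $\psi_\theta(x)$ and $u_\theta(x)$. Standard VMC does not compute the last block. It equals $\nabla(\mathbf O\psi_\theta)(x)$ and is available by automatic differentiation.
- A *Born sample* is a draw from $\pi_\theta=|\psi_\theta|^2/\|\psi_\theta\|^2$.
- A *difference sample* is a draw from the density proportional to
$$\rho=|\psi_\theta|^2+\delta^{-2}|\psi_{\theta'}-\psi_\theta|^2 .\tag{1}$$
Computing $\rho(x)$ takes two forward passes.

As in Abrahamsen et al. (2024) and Grohs and Nobile (2026), samples are exact and independent.

**Problem Goal**

We minimize $F(\theta)=f(\mathbf J(\theta))$ over a closed convex set $\Theta\subseteq\mathbb R^d$. Energy minimization is the case $M=1$, $f(J)=J$. Variance minimization and symmetry penalties have $M>1$. We seek a point with $\mathbb E\,\mathcal G_F(\theta)\le\varepsilon$, where

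$$\mathcal G_F(\theta)=\max\{-\nabla F(\theta)\cdot v:\ |v|\le1,\ \theta+v\in\Theta\}.$$

For $\Theta=\mathbb R^d$, this is the gradient norm.

**Assumptions**

**Assumption 1**
The ansatz is a $C^2$ map from a neighborhood of $\Theta$ into $\mathcal D$. For all $\theta\in\Theta$ and $|v|=1$,

$$\|\psi_\theta\|_*^2+\|\nabla\psi_\theta\|_*^2+\|\partial_v\nabla\psi_\theta\|_*^2\le K^2\|\psi_\theta\|^2 .$$

In particular $K\ge1$. No pointwise quotient by $\psi_\theta$ appears, so the nodes are unrestricted. Relative to Abrahamsen et al. (2024), we remove the fourth moments and add a bound on $\|\mathbf O\partial_v\nabla\psi_\theta\|$.

**Assumption 2**
The function $f$ is $C^1$ near a closed convex set $\Omega_0\supseteq\mathbf J(\Theta)$. On $\Omega_0$, its gradient is bounded by $C_f$ and is $L_f$-Lipschitz. The initial point satisfies $F(\theta_0)-\inf_\Theta F\le\Delta$.

The vector that we track is

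$$Q(\theta)=\operatorname{Re}\langle\chi_\theta,u_\theta\rangle,\qquad \chi_\theta=\psi_\theta/\|\psi_\theta\|^2 .$$

We write its blocks as $(\mathbf J,\mathbf a,\mathbf A)\in\mathbb R^M\times\mathbb R^d\times\mathbb R^{M\times d}$ and define

$$\Omega=\{Q:\ \mathbf J\in\Omega_0,\ |Q|\le K\},\qquad \Phi(Q)=2(\mathbf A-\mathbf J\mathbf a^\top)^\top\nabla f(\mathbf J).$$

**Lemma 1**
Let Assumptions 1 and 2 hold, and set $\Lambda=4KC_f+3K^2L_f$. For $\theta,\theta'\in\Theta$:

(i) If $|\theta'-\theta|\le\eta\le1/(2K)$, then $\|\psi_{\theta'}\|\le2\|\psi_\theta\|$. Moreover, $\|\psi_{\theta'}-\psi_\theta\|$ and $\|u_{\theta'}-u_\theta\|$ are at most $2K\eta\|\psi_\theta\|$.

(ii) $Q(\theta)\in\Omega$ and $\nabla F(\theta)=\Phi(Q(\theta))$. The map $\Phi$ is $\Lambda$-Lipschitz on $\Omega$.

(iii) $\nabla F$ is $2K^2\Lambda$-Lipschitz on $\Theta$.

The next assumption is used only when we restrict ourselves to Born samples.

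**Assumption 3**
There are an integer $p\ge2$ and $R\ge K$ with the following property. On $\{\theta:\operatorname{dist}(\theta,\Theta)<1/R\}$, the ansatz is a $C^p$ map into $L^2\setminus\{0\}$, and

$$\|\partial_v^k\psi_\theta\|\le k!\,R^k\|\psi_\theta\|\qquad(1\le k\le p,\ |v|=1).$$

This condition does not involve $\mathbf O$ or $f$. For $\Theta=\mathbb R^d$, the case $p=2$ already follows from Assumption 1. We call the ansatz *Gevrey* if Assumption 3 holds for every $p$ with $R=R_0p^s$, for fixed $R_0$ and $s\ge0$. Analytic ansätze correspond to $s=0$.

## Variance Reduced Variational Monte Carlo

### Importance Sampling

For a square-integrable, possibly vector-valued, function $w$, define

$$b_\theta[w]=\operatorname{Re}\frac{w(x)}{\psi_\theta(x)},\qquad x\sim\pi_\theta .$$

Each occurrence uses a fresh sample. Integrating over $\{\psi_\theta\ne0\}$ gives

$$\mathbb E\,b_\theta[w]=\operatorname{Re}\langle\chi_\theta,w\rangle,\qquad \mathbb E|b_\theta[w]|^2\le\|w\|^2/\|\psi_\theta\|^2 .\tag{2}$$

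A single division by the wave function is therefore harmless. The usual gradient estimator and the importance weight $\pi_{\theta'}/\pi_\theta$ both divide twice. Letting the Hamiltonian act on $\nabla\psi_\theta$ repairs the former, as in the modified force estimator of Sinibaldi et al. (2023). What remains is to estimate $Q(\theta')-Q(\theta)$ with variance $O(|\theta'-\theta|^2)$, without importance weights or normalizing constants.

### Estimators

Fix $\theta,\theta'\in\Theta$ with $|\theta'-\theta|\le\eta\le1/(2K)$. We abbreviate $\psi=\psi_\theta$, $\psi'=\psi_{\theta'}$, and likewise for $u$ and $\chi$.

*Difference correction.* Take $\delta=2K\eta$ in (1). Draw difference samples, accepting each with probability $|\psi|^2/\rho$, and let $\nu$ be the number of draws up to and including the first acceptance. Draw one more difference sample $y$ and set

$$X[w]=\frac{\nu}{\rho(y)}\operatorname{Re}\big(\overline{(\psi'-\psi)(y)}\,w(y)\big),$$

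$$D(\theta,\theta')=b_\theta[u'-u]+X[u']-X[\psi+\psi']\;b_{\theta'}[u'].\tag{3}$$

The count $\nu$ cancels the unknown normalization of $\rho$ in expectation.

*Look-ahead correction.* Write $\theta'=\theta+rv$ with $r>0$ and $|v|=1$. If $\theta'=\theta$, set $D=0$. Choose $\tau\in(0,1]$, put $h=\tau/(4Rp)$, and suppose $\eta\le h/2$. Let $\ell_k$ be the value at $r/h$ of the $k$-th Lagrange basis polynomial for the $p$ nodes $k=-\lfloor\frac{p-1}2\rfloor,\dots,\lfloor\frac p2\rfloor$. Draw $k\neq0$ with probability $|\ell_k|/\mathcal W$, where $\mathcal W=\sum_{k\ne0}|\ell_k|$, and set

$$D(\theta,\theta')=b_\theta[u'-u]+\mathcal W\operatorname{sgn}(\ell_k)\big(b_{\theta+khv}[u']-b_\theta[u']\big).\tag{4}$$

This uses three Born samples. One of them comes from a more distant point on the line of the step, where the change in the wave function is easier to see.

### Algorithm

---

**Algorithm 1: VR-VMC**

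**Input:** initial point $\theta_0^0=\theta_0$, batch sizes $N$ and $B$, step $\eta$, epoch length $m$, epochs $T$, correction $D$ from (3) or (4).

For each epoch $i=0,\dots,T-1$ and iteration $j=0,\dots,m-1$:

1. If $j=0$, let $Q_0^i$ be the average of $N$ independent copies of $b_{\theta_0^i}[u_{\theta_0^i}]$.
2. If $j>0$, let $Q_j^i$ be $Q_{j-1}^i$ plus the average of $B$ independent copies of $D(\theta_{j-1}^i,\theta_j^i)$.
3. Set $g_j^i=\Phi(\mathbf{Proj}_\Omega Q_j^i)$.
4. Choose $v_j^i\in\arg\min\{g_j^i\cdot v:\ |v|\le1,\ \theta_j^i+v\in\Theta\}$ and set $\theta_{j+1}^i=\theta_j^i+\eta v_j^i$.

After each epoch, set $\theta_0^{i+1}=\theta_m^i$.

**Output:** $\theta_{out}$, drawn uniformly from the points $\theta_j^i$ with $i<T$ and $j<m$.

---

The recursion goes back to Nguyen et al. (2017) and Fang et al. (2018), and its compositional form to Zhang and Xiao (2019). From Guidobene, Benedetti, and Arapovic (2025) we take the projected vector of expectations, the bounded steps, and the use of independent samples in products. There are three differences:

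1. The map $\theta\mapsto\chi_\theta$ takes the place of the policy. It is smooth in $L^2$ even when nodes move.
2. The corrections (3) and (4) take the place of importance weights.
3. The tracked vector includes the derivative blocks $\mathbf a$ and $\mathbf A$. The unknown normalization makes $\Phi$ non-linear even for energy minimization.

Correction (3) combines guiding densities (Attaccalite and Sorella 2008) with sampling from the difference (Carmon et al. 2019). Correction (4) is related to the gradient extrapolation of Cutkosky and Mehta (2020) and He (2024), but it interpolates only $\chi_\theta$.

## Analysis and Sample Efficiency of VR-VMC

### Bounding the Variance

We say that a correction has parameters $(\sigma,\beta)$ if, whenever $|\theta'-\theta|\le\eta$,

$$\mathbb E|D|^2\le\sigma^2\eta^2,\qquad |\mathbb ED-(Q(\theta')-Q(\theta))|\le\beta\eta .$$

**Lemma 2**
Under Assumption 1, correction (3) has parameters $\sigma=28K^2$ and $\beta=0$. It uses at most five samples in expectation.

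**Lemma 3**
Under Assumptions 1 and 3, correction (4) has parameters $\sigma=17K(1+\ln p)/h$ and $\beta=32KR\tau^{p-1}$.

**Lemma 4**
Let Assumptions 1 and 2 hold, and let the correction have parameters $(\sigma,\beta)$. Then

$$\big(\mathbb E|g_j^i-\nabla F(\theta_j^i)|^2\big)^{1/2}\le\Lambda\Big(\frac K{\sqrt N}+\sigma\eta\sqrt{\frac mB}+m\beta\eta\Big).$$

### Stationary Convergence

Let $0<\varepsilon\le K\min\{\Lambda,\Delta\}$. In both theorems we choose

$$m=B=\Big\lceil\frac{14\Lambda K}\varepsilon\Big\rceil,\qquad N=m^2,\qquad \eta=\frac K{\sigma m},\qquad T=\Big\lceil\frac{2\Delta\sigma}{K\varepsilon}\Big\rceil .\tag{5}$$

Each sample requires at most two evaluations.

**Theorem 1**
Let Assumptions 1 and 2 hold. With correction (3), Algorithm 1 achieves $\mathbb E\,\mathcal G_F(\theta_{out})\le\varepsilon$. Its expected number of Born and difference samples is

$$O\Big(\frac{\Delta\Lambda^2K^3}{\varepsilon^3}\Big).$$

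**Theorem 2**
Let Assumptions 1, 2 and 3 hold. With correction (4) and $\tau=m^{-1/p}$, Algorithm 1 achieves $\mathbb E\,\mathcal G_F(\theta_{out})\le\varepsilon$. It uses only Born samples, and their number is

$$O\Big(\frac{\Delta\Lambda^2K^2R\,p\ln p}{\varepsilon^3}\Big(\frac{\Lambda K}\varepsilon\Big)^{1/p}\Big).$$

For a Gevrey ansatz, the choice $p=\lceil\ln m\rceil$ gives $\tilde O(\varepsilon^{-3})$.

The exponent $3+1/p$ also appears in He (2024), for unconstrained objectives with a Lipschitz $p$-th derivative and a gradient oracle of bounded variance. Theorem 2 requires one derivative fewer, and requires it only of the ansatz in $L^2$. For example, $p=2$ gives $\varepsilon^{-7/2}$ although $F$ need not have a Lipschitz Hessian. With only a Lipschitz gradient, a general oracle of bounded variance requires $\Omega(\varepsilon^{-4})$ samples (Arjevani et al. 2023).

### Lower Bound

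**Theorem 3**
There are absolute constants $K_0,R_0,c,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. There exist a finite set $\mathcal X$, a box $\Theta$ of dimension $O(1/\varepsilon)$ and an ansatz with these properties.

(i) For every diagonal Hamiltonian $O_1$ with entries in $\{0,1\}$, Assumption 1 holds with $K=K_0$. Assumption 3 holds for every $p$ with $R=R_0p$.

(ii) Let $f(J)=J$, and suppose a randomized algorithm achieves $\mathbb E\,\mathcal G_F(\theta_{out})\le\varepsilon$ for all these Hamiltonians. Then, for one of them, it evaluates at least $c\,\varepsilon^{-3}$ distinct configurations in expectation.

The algorithm may know the ansatz, choose configurations in any way, and reuse them without limit. Thus Theorem 1 is optimal in $\varepsilon$, and Theorem 2 is optimal up to logarithms on Gevrey ansätze.

The $\varepsilon^{-3}$ lower bound of Arjevani et al. (2023) concerns a general stochastic gradient oracle. Here the parameterization is public and only the Hamiltonian can hide information, so we need a different construction. We borrow their idea of a smoothly gated chain, together with the hidden-prefix function of black-box search (Droste, Jansen, and Wegener 2006). For lower bounds on policy gradients, see Paczolay et al. (2026).

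## Examples

1. **A moving node.** Let $O_1=-d^2/dx^2+x^2$ and $\psi_\theta(x)=(x-\theta)e^{-x^2/2}$. The local energy is $(3x-\theta)/(x-\theta)$ and the score is $-1/(x-\theta)$. The Born density vanishes like $(x-\theta)^2$, so for $\theta\ne0$ their product has no moment of order $3/2$. The weight $\pi_{\theta'}/\pi_\theta\propto(x-\theta')^2/(x-\theta)^2$ has infinite variance for every $\theta'\ne\theta$. Hence short steps alone cannot control it.

2. **Molecules and spin systems.** If $\Theta$ is compact, every $C^2$ map into $\mathcal D\setminus\{0\}$ satisfies Assumption 1 by continuity. For Coulomb Hamiltonians, $\mathcal D$ is the Sobolev space $H^2$ (Kato 1951). For spin systems, it is the whole space. Suppose the ansatz also extends holomorphically, with values in $L^2$, to a complex neighborhood of $\Theta$. Then Cauchy's estimates give Assumption 3 for all $p$ with one $R$. This covers the first example, and any jointly analytic function of $(\theta,x)$ multiplied by a smooth cutoff in $x$. The constants may grow with the system and the network.

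## Conclusion

The sample complexity of finding a stationary point in VMC is $\Theta(\varepsilon^{-3})$, and nodes do not change it. With Born samples alone, we determine it up to logarithms for Gevrey ansätze. For a fixed finite $p$, the Born-only exponent lies between $3$ and $3+1/p$, and we leave its exact value open. Our results are theoretical. Persistent Markov chains, natural gradient steps and an empirical study remain for future work.

# Appendix

## A Proof of Lemma 1

Write $Z=\|\psi\|^2$. For $|v|=1$, Assumption 1 bounds each of $\|u\|$, $\|\partial_vu\|$ and $\|\partial_v\psi\|$ by $K\|\psi\|$.

(i) Since $|\partial_v\ln\|\psi\||\le K$, the norm changes by a factor of at most $e^{1/2}<2$ along the segment from $\theta$ to $\theta'$. Integrating $\partial_v\psi$ and $\partial_vu$ along it gives the claim. This part uses only Assumption 1.

(ii) We have $|Q|\le\|\chi\|\|u\|\le K$, so $Q\in\Omega$. By symmetry of the operators,

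$$\nabla\langle\psi,\mathbf O\psi\rangle=2\operatorname{Re}\langle\psi,\mathbf O\nabla\psi\rangle=2Z\mathbf A,\qquad \nabla Z=2Z\mathbf a .$$

The Jacobian of $\mathbf J$ is therefore $2(\mathbf A-\mathbf J\mathbf a^\top)$, which gives $\nabla F=\Phi(Q)$. On $\Omega$, the matrix $\mathbf A-\mathbf J\mathbf a^\top$ has norm at most $K+K^2/2\le3K^2/2$ and is $\sqrt3K$-Lipschitz in $Q$. So $\Phi$ has Lipschitz constant at most $2\sqrt3KC_f+3K^2L_f\le\Lambda$.

(iii) The vector $Z\partial_v\chi=\partial_v\psi-2\psi\operatorname{Re}\langle\psi,\partial_v\psi\rangle/Z$ is a reflection of $\partial_v\psi$. Hence $\|\partial_v\chi\|\le K/\|\psi\|$ and $|\partial_vQ|\le K^2+K\le2K^2$. Now apply (ii). □

## B Bounding the Variance

### B.1 Proof of Lemma 2

Let $Z'=\|\psi'\|^2$ and $Z_\rho=\int\rho\,d\mu$. Lemma 1(i) gives $Z\le Z_\rho\le2Z$. The count $\nu$ is geometric with success probability $Z/Z_\rho\ge1/2$. Thus $\mathbb E\nu=Z_\rho/Z\le2$ and $\mathbb E\nu^2\le6$, and the expected number of samples is $\mathbb E\nu+3\le5$.

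The variables $\nu$ and $y$ are independent, and $|\psi'-\psi|^2\le\delta^2\rho$ pointwise. Therefore

$$\mathbb EX[w]=\frac{\operatorname{Re}\langle\psi'-\psi,w\rangle}Z,\qquad \mathbb E|X[w]|^2\le\frac6{Z_\rho}\int_{\rho>0}\frac{|\psi'-\psi|^2|w|^2}\rho\,d\mu\le\frac{6\delta^2\|w\|^2}Z .$$

In particular $\mathbb EX[\psi+\psi']=Z'/Z-1$. By (2) and independence,

$$\mathbb ED=\frac{\operatorname{Re}\langle\psi',u'\rangle}Z-Q(\theta)-\Big(\frac{Z'}Z-1\Big)Q(\theta')=Q(\theta')-Q(\theta).$$

By Lemma 1(i), the three terms of (3) have root mean squares at most $\delta$, $2\sqrt6K\delta$ and $3\sqrt6K\delta$. Their sum is at most $14K\delta=28K^2\eta$. □

### B.2 Proof of Lemma 3

**Lemma B.1**
Wherever the bounds of Assumption 3 hold, $\|\partial_v^p\chi_\theta\|\le2\,p!\,(8R)^p/\|\psi_\theta\|$.

*Proof.* Rescale the ansatz by a constant so that $\|\psi_\theta\|=1$. Up to order $p$, the norms of the Taylor coefficients of $s\mapsto\psi_{\theta+sv}$ are bounded by the coefficients of $(1-Rs)^{-1}$. The same comparison holds between $Z-1$ and $(1-Rs)^{-2}-1$. Expanding $1/Z$ as a geometric series, it also holds between $\chi$ and

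$$\frac{(1-Rs)^{-1}}{2-(1-Rs)^{-2}} .$$

This series has nonnegative coefficients and equals $28/17<2$ at $s=1/(8R)$. Its $p$-th coefficient is therefore at most $2(8R)^p$. □

*Proof of Lemma 3.* Put $t=r/h\le1/2$, $p_1=\lfloor\frac{p-1}2\rfloor$ and $p_2=\lfloor\frac p2\rfloor$. Since $(j+t)(j-t)\le j^2$ and $p_2\ge p_1$,

$$\omega:=\prod_{k=-p_1}^{p_2}|t-k|\le t\,p_1!\,p_2! .$$

Also $(p_1+k)!(p_2-k)!\ge p_1!\,p_2!$, because the central binomial coefficient is the largest. Thus, for $k\neq0$,

$$|\ell_k|=\frac\omega{|t-k|\,(p_1+k)!\,(p_2-k)!}\le\frac{2t}{|k|},\qquad\text{so}\qquad \mathcal W\le4t(1+\ln p).$$

The points $\theta+khv$ and $\theta'$ lie on the segment $\{\theta+sv:|s|\le1/(8R)\}$. On it, any two values of $\|\psi\|$ differ by a factor of at most $e^{1/4}<2$. By (2), both $b_{\theta+khv}[u']$ and $b_\theta[u']$ have root mean square at most $2K$. As $h\le1/8$,

$$(\mathbb E|D|^2)^{1/2}\le2K\eta+4K\mathcal W\le17K(1+\ln p)\eta/h .$$

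Since $\sum_k\ell_k=1$, the bias is $\operatorname{Re}\langle\sum_k\ell_k\chi_{\theta+khv}-\chi',u'\rangle$. Apply the Lagrange remainder formula to $s\mapsto\operatorname{Re}\langle\chi_{\theta+sv},w\rangle$ for each $\|w\|=1$. This bounds the norm of the first factor by $\omega h^p\sup\|\partial_v^p\chi\|/p!$, with the supremum over the segment. By Lemma B.1 and $p_1!\,p_2!\le(p/2)^{p-1}$, the bias is at most

$$4K\,\omega h^p(8R)^p\le32KR\,r\,(4Rph)^{p-1}\le32KR\tau^{p-1}\eta .\qquad\square$$

### B.3 Proof of Lemma 4

The error $Q_j^i-Q(\theta_j^i)$ is the sum of three parts:

- the error at the start of the epoch, with second moment at most $K^2/N$ by (2);
- $j$ martingale increments, each with second moment at most $\sigma^2\eta^2/B$;
- $j$ conditional biases, each of norm at most $\beta\eta$.

Martingale increments are orthogonal, so Minkowski's inequality bounds the root mean square error by $K/\sqrt N+\sigma\eta\sqrt{m/B}+m\beta\eta$. Projection does not increase the distance to $Q(\theta_j^i)\in\Omega$, and $\Phi$ is $\Lambda$-Lipschitz on $\Omega$. □

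## C Stationary Convergence

**Lemma C.1**
Let Assumptions 1 and 2 hold. Suppose $\sigma\ge2K^2$ and $\beta\le\sigma/m$. Then the choice (5) gives $\mathbb E\,\mathcal G_F(\theta_{out})\le\varepsilon$.

*Proof.* We have $\eta\le1/(2K)<1$, so the iterates stay in $\Theta$ by convexity. Drop the indices, and let $v^*$ attain $\mathcal G_F(\theta)$. Since $g\cdot v\le g\cdot v^*$,

$$\nabla F(\theta)\cdot v\le-\mathcal G_F(\theta)+2|g-\nabla F(\theta)|.$$

Lemma 1(iii) then gives

$$F(\theta+\eta v)\le F(\theta)-\eta\,\mathcal G_F(\theta)+2\eta|g-\nabla F(\theta)|+K^2\Lambda\eta^2 .$$

Each of the three terms in parentheses in Lemma 4 is at most $K/m$, and so is $K^2\eta$. Summing over all $Tm$ iterations and dividing by $Tm\eta=TK/\sigma$,

$$\mathbb E\,\mathcal G_F(\theta_{out})\le\frac{\Delta\sigma}{TK}+\frac{7\Lambda K}m\le\varepsilon .\qquad\square$$

### C.1 Proof of Theorem 1

Combine Lemmas 2 and C.1. The expected number of samples is at most $T(N+5mB)=6Tm^2$, where $T=O(\Delta K/\varepsilon)$ and $m=O(\Lambda K/\varepsilon)$. □

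### C.2 Proof of Theorem 2

Here $\sigma=68KRp(1+\ln p)m^{1/p}\ge2K^2$ and $\eta\le K/\sigma\le h/17$, so Lemma 3 applies. Moreover,

$$\frac\beta\sigma=\frac{8\tau^p}{17p(1+\ln p)}\le\frac1m .$$

Lemma C.1 gives the accuracy. The number of samples is at most $4Tm^2$, which has the stated order. For $p=\lceil\ln m\rceil$ we have $m^{1/p}\le e$, and $R=R_0p^s$ is polylogarithmic in $m$. □

## D Lower Bound

We hide a sign vector $\xi\in\{\pm1\}^n$ in the Hamiltonian, with $n\asymp1/\varepsilon$. Every approximately stationary point reveals almost all of $\xi$, while each group of four signs costs $\Omega(n^2)$ evaluations.

### D.1 The Ansatz

Let $\alpha=0$ on $(-\infty,0]$, $\alpha=1$ on $[1,\infty)$, and

$$\alpha(s)=\frac{e^{-1/s}}{e^{-1/s}+e^{-1/(1-s)}}\qquad(0<s<1).$$

Direct differentiation gives $\alpha'\ge8\alpha(1-\alpha)$. We also use two standard facts.

- A nonnegative $C^2$ function $g$ on $\mathbb R$ satisfies $(g')^2\le2g\sup|g''|$.
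- We have $|\alpha^{(k)}|\le C^k(k!)^2$ for $k\ge1$. Such Gevrey bounds are preserved by compositions and by products of bounded functions, with a new constant depending only on the old ones.

Fix a small absolute constant $\lambda>0$, to be chosen in Lemma D.2. For $\theta=(t,z)\in\Theta=[2,n]\times[-1,1]^n$, define

$$\kappa(a)=\alpha\Big(\frac{1-\lambda-|a|}\lambda\Big),\qquad S=\sum_{i=1}^n\alpha(t-i-2)\,\kappa(z_i),\qquad \vartheta=\frac\pi2\alpha(2S),$$

$$\zeta_i=(1-\lambda)z_i\,\alpha(t-i+1)\big(1-\alpha(t-i-3)\big)+\operatorname{sgn}(z_i)\,\alpha(t-i-3).$$

Configurations are triples $(e,s,j)\in\{0,1\}^n\times(\{\pm1\}^n\cup\{\perp\})\times[N_0]$, with counting measure. With $\varphi(a)=(\cos\frac{\pi a}2,\sin\frac{\pi a}2)$, set

$$\psi_\theta=\bigotimes_{k=1}^n\varphi\Big(\alpha\Big(\frac{t-k}2\Big)\Big)\otimes\Big(\Big[\cos\vartheta\bigotimes_{i=1}^n\varphi\Big(\frac{1+\zeta_i}2\Big)\Big]\oplus\sin\vartheta\Big)\otimes\frac{\mathbf 1}{\sqrt{N_0}} .$$

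The second entry of $\varphi$ corresponds to $e_k=1$ or $s_i=+1$. These formulas define a unit vector for all $\theta\in\mathbb R^{n+1}$.

Under its Born distribution, $e$ and $s$ are independent, and $e_k=1$ with probability $W(t-k)$, where $W(a)=\sin^2(\frac\pi2\alpha(a/2))$. We have $s\neq\perp$ with probability $\Gamma=\cos^2\vartheta$. In that case the $s_i$ are independent, and $s_i=\xi_i$ with probability

$$q_i=\tfrac12\big(1+\sin(\tfrac\pi2\xi_i\zeta_i)\big).$$

**Lemma D.1**
This ansatz satisfies Theorem 3(i), with constants independent of $n$ and $N_0$.

*Proof.* Near any point, at most three factors of the first tensor product vary. Near a point with $S>1/2$, nothing else varies.

Now consider a point with $S<1$. Every $i$ with $t-i\ge3$ has $\kappa(z_i)<1$, so $|z_i|>1-2\lambda$ and $\operatorname{sgn}(z_i)$ is locally constant. Hence all $\zeta_i$ are smooth there. They are locally constant unless $t-i\in[-1,4]$, which leaves at most six indices.

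At most two terms of $S$ depend locally on $t$. Since $(\kappa')^2\le C\kappa$, we get $|\nabla S|^2\le C(1+S)\le2C$. The remaining terms are functions of single coordinates $z_i$. For $|v|=1$ this gives $|\partial_v\nabla S|\le C$. It also gives $|\partial_v^kS|\le C^k(k!)^2$ for $k\ge2$, because $\sum_i|v_i|^k\le1$.

Thus, locally and up to a fixed isometry, $\psi_\theta$ is a trigonometric function of at most ten angles, each obeying bounds of this kind. It follows that $\|\nabla\psi_\theta\|$ and $\|\partial_v\nabla\psi_\theta\|$ are at most $C$, and that

$$\|\partial_v^k\psi_\theta\|\le C^k(k!)^2\le k!\,(Cp)^k\qquad(1\le k\le p).$$

Finally, the Hamiltonians have norm at most one, so $\|\cdot\|_*\le\sqrt2\|\cdot\|$. □

### D.2 Stationary Points Reveal the Signs

Let $\operatorname{lcp}(s)$ be the length of the longest common prefix of $s$ and $\xi$, with $\operatorname{lcp}(\perp)=0$. Put $P_k=\prod_{i\le k}q_i$ and

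$$r_\xi(e,s)=\sum_{k=1}^ne_k\big(\mathbf 1\{\operatorname{lcp}(s)\ge k\}-\tfrac34\big),\qquad U(\theta)=\mathbb E_{\pi_\theta}r_\xi=\sum_{k=1}^nW(t-k)\big(\Gamma P_k-\tfrac34\big).$$

**Lemma D.2**
There are absolute constants $\lambda,c_0>0$ such that $\mathcal G_{-U}(\theta)<c_0$ implies $\xi_iz_i>0$ for all $i\le n-3$.

*Proof.* In this proof, $c$, $C$ and implicit constants do not depend on $n$ or $\lambda$, and $\lambda$ is sufficiently small. Write $y_i=\xi_iz_i$ and $Y=\sum_kW(t-k)P_k$. The derivative $W'$ is positive exactly on $(0,2)$, so

$$\sum_kW'(t-k)\ge\varrho:=\min_{[1/2,3/2]}W'>0\qquad(2\le t\le n).$$

If $\Gamma=0$, then $S>0$ and so $t>3$. The smooth nonnegative function $\Gamma Y$ vanishes at this point, hence $\partial_tU\le-3\varrho/4$ and $\mathcal G_{-U}\ge3\varrho/4$.

Assume from now on that $\Gamma>0$, so that $S<1/2$. Call $i$ *frozen* if $t-i\ge3$. A frozen index has $|z_i|>1-2\lambda$ and $|\zeta_i|\ge1-3\lambda$, and $\zeta_i$ has the sign of $z_i$. An unfrozen index $i<t$ has $\xi_i\zeta_i=(1-\lambda)y_i$.

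Among the indices $i<t$, only one with $3<t-i<4$ can have $\partial_tq_i\neq0$. For it, $|\partial_tq_i|\le C\lambda$, and it occurs in at most four nonzero terms of $Y$. Therefore

$$\partial_tU=\sum_kW'(t-k)\big(\Gamma P_k-\tfrac34\big)+Y\partial_t\Gamma+O(\lambda),\qquad \partial_t\Gamma\le0.\tag{6}$$

*Case 1: $\Gamma\le1/2$, or $y_i\le0$ for some $i<t-2$.* Then $t>3$, and $\Gamma P_k\le1/2$ whenever $W'(t-k)>0$. By (6), $\partial_tU\le-\varrho/8$. Decreasing $t$ by one is feasible, so $\mathcal G_{-U}\ge\varrho/8$.

Outside Case 1, we have $\partial_{y_i}\Gamma\ge0$ and $\partial_{y_i}q_i\ge0$ for all $i$. Moreover, $q_i=1$ if $t-i\ge4$, and $q_i\ge1-C\lambda$ if $i$ is frozen.

*Case 2: Case 1 fails, and some unfrozen $i$ has $W(t-i)\ge\lambda$ and $y_i<1-\lambda$.* Take the smallest such $i$. Every earlier $q_j$ is at least $1-C\lambda$, and at most three differ from one. So $P_{i-1}\ge1/2$, and

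$$\partial_{y_i}U\ge\Gamma\,W(t-i)P_{i-1}\,\partial_{y_i}q_i\ge\frac\lambda4\cdot\frac\pi4(1-\lambda)\sin\frac{\pi\lambda}2\ge c\lambda^2 .$$

Increasing $y_i$ by $\lambda$ is feasible, so $\mathcal G_{-U}\ge c\lambda^3$.

Outside Cases 1 and 2, we have $P_k\ge1-C\lambda$ whenever $W(t-k)\ge\lambda$. Also $\kappa(z_i)=0$ if $2<t-i<3$. Hence $\partial_t\Gamma=0$, and $S$ is the sum of $\kappa(z_i)$ over the frozen indices.

*Case 3: Cases 1 and 2 fail, and $\Gamma<7/8$.* Then $S$ lies in a fixed compact subinterval of $(0,1/2)$, on which $S\ge c$ and $-d\Gamma/dS\ge c$. Let $n'\ge1$ be the number of frozen indices. We have $Y\ge n'/2$, and some frozen $i$ has $c/n'\le\kappa(z_i)<1/2$. For this index, $y_i<1-\lambda$ and $-\partial_{y_i}S\ge4\kappa(z_i)/\lambda$. Increasing $y_i$ by $\lambda$ is feasible, so

$$\mathcal G_{-U}\ge\lambda Y\partial_{y_i}\Gamma\ge2c^2 .$$

*Case 4: Cases 1 and 2 fail, and $\Gamma\ge7/8$.* At most two terms of the sum in (6) are nonzero. Those with $W(t-k)<\lambda$ have $W'(t-k)\le C\sqrt\lambda$. Thus $\partial_tU\ge\varrho/8-C\sqrt\lambda\ge\varrho/16$. If $t\le n-1$, this gives $\mathcal G_{-U}\ge\varrho/16$.

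Let $c_0$ be the smallest of these lower bounds. If $\mathcal G_{-U}<c_0$, then Case 1 fails and $t>n-1$. Hence $y_i>0$ for all $i\le n-3$. □

### D.3 Proof of Theorem 3

Part (i) is Lemma D.1. For part (ii), set $n=\lfloor c_0/(45\varepsilon)\rfloor$ and draw $\xi$ uniformly. Given $\xi$, draw the diagonal entries $V(e,s,j)$ independently as Bernoulli variables with mean

$$\frac12-\frac{r_\xi(e,s)}{4n}\in\Big[\frac14,\frac34\Big].$$

Choose $N_0\ge101n^3$ so large that, with probability at least $0.99$, every average of $V(e,s,j)$ over $j$ is within $\varepsilon/(2K_0)$ of its mean. Since $\sum_x|\nabla\pi_\theta(x)|\le2K_0$, on this event $|\nabla F+\nabla U/(4n)|\le\varepsilon$ throughout $\Theta$.

An evaluation at $x$ reveals nothing about the Hamiltonian beyond $V(x)$. Call the first evaluation of a configuration a *query*. Suppose the algorithm makes at most $\bar q$ queries in expectation on every Hamiltonian. We may assume $\bar q\le n^3$, since otherwise the claim holds.

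Stop the algorithm, with an arbitrary output, if it attempts more than $100\bar q$ queries. By Markov's inequality, with probability at least $1-0.1-0.01-0.01=0.88$, its output $(t,z)$ satisfies

$$\mathcal G_{-U}\le4n(10\varepsilon+\varepsilon)<c_0 .$$

Call this event *success*. At the end of the run, append $n_1=\lfloor n^2/32\rfloor$ new queries with $s=\operatorname{sgn}(z)$, taking $\operatorname{sgn}(0)=1$. On success, Lemma D.2 shows that they have $\operatorname{lcp}\ge n-3$.

Fix $0\le l\le n-4$. Stop the transcript at the $n_1$-th query with $\operatorname{lcp}\ge l$, or at the end if there is none. Let $E_l$ be the event that at least $n_1/2$ queries in this transcript have $\operatorname{lcp}\ge l+4$. Let $\mathbb P$ be the joint law of $\xi$, the algorithm's random seed and the stopped transcript. Let $\mathbb P_l$ be the same law when $\operatorname{lcp}$ is replaced by $\min\{\operatorname{lcp},l\}$ in $r_\xi$.

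Under $\mathbb P_l$, the signs $\xi_{l+1},\dots,\xi_n$ are jointly independent of the first $l$ signs and the transcript. So, given the latter, each query with $\operatorname{lcp}\ge l$ has $\operatorname{lcp}\ge l+k$ with probability at most $2^{-k}$. This gives

$$\mathbb P_l(E_l)\le\frac{n_1/16}{n_1/2}=\frac18,\qquad \mathbb E_l\sum_{\text{queries}}(\operatorname{lcp}-l)_+^2\le3n_1 .$$

The two means of a response differ by at most $(\operatorname{lcp}-l)_+/(4n)$. For means $a,a'\in[1/4,3/4]$, the Bernoulli divergence is at most $\frac{16}3(a-a')^2$. The chain rule therefore yields

$$\mathrm{KL}(\mathbb P_l\,\|\,\mathbb P)\le\frac{16}3\cdot\frac{3n_1}{16n^2}\le\frac1{32}.$$

By Pinsker's inequality, $\mathbb P(E_l)\le1/8+1/8=1/4$.

With probability at least $0.88-0.25>1/2$, success occurs and $E_l$ does not. In that case at least $n_1/2$ queries have $\operatorname{lcp}\in[l,l+4)$. These intervals are disjoint for $l=0,4,8,\dots$. Summing expectations over them,

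$$100\bar q+n_1\ge\lfloor n/4\rfloor\,n_1/4 .$$

Hence $\bar q=\Omega(n^3)=\Omega(\varepsilon^{-3})$. □
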